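# Safety of Finitary Higher-Order Read/Write Libraries is Decidable against Concurrent Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assertion checking for simply typed libraries with recursion, external methods and global references that may hold functions. Against sequential clients the problem is undecidable even over Boolean data. We prove that, over any finite data domain, it is decidable against clients that may fork arbitrarily many threads. Threads are anonymous and share a sequentially consistent store through reads and writes only, with no locks or read-modify-write operations. No bound is placed on types, recursion, reentrancy or stored closures. We first show that concurrent clients realise exactly a semantics in which written values persist. We then give persistent higher-order store an exact Dialectica-style model, which is finite over finite data. Over arbitrary data, the model translates the problem into a pure higher-order fixpoint formula.

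## 1 Introduction

Two features keep libraries out of reach of higher-order model checking: their client is unknown, and they may store functions. Reachability is decidable for closed, pure, simply typed recursive programs over finite data [18], and tools such as MoCHi build on this fact [10]. Global references to functions destroy decidability.

Lin and Tzevelekos [13] handle both features in their language HOLi by symbolically executing a game between the library and its client. To terminate, their analysis bounds the depth of calls and the insistence of the client. They ask how the bounds might be removed, and observe that it is unclear how to extend the MoCHi approach to references and open code. In this paper we show that both can be done exactly, with no restriction on the HOLi library, if the client is given threads.

As an example, consider the following event registry.

```
global ready := 0
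global hook  := λ_. assert(0)
public start = λ_. hook := (λ_. ()); ready := 1
public add   = λf. if !ready then (let g = !hook in hook := (λ_. f(); g())) else ()
public fire  = λ_. if !ready then (!hook)() else ()
```

The reference `hook` holds closures of unbounded size. These call client functions, which may re-enter the library. Still, no client can violate the assertion, however many threads it uses. If we exchange the two assignments in `start`, the library remains safe for sequential clients, but two threads can break it. Our procedure decides both cases.

The proof has two steps. The first adapts the *copycat* argument from parameterised verification [8, 7]. A client can run many copies of a thread and pause each just before a write. A value that can be written once can therefore be restored at will, and a reference behaves like a growing set of values. Only initial values can be lost for good, and a finite clock accounts for them.

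If references range over a finite set, as in earlier work, the growing sets can be saturated. Here they are infinite sets of closures. Nor can we summarise a closure by what it writes, since it writes further closures. The second step, which is the main one, removes this circularity. The summary of a closure records *only how it uses its own argument*. The effects of its body are charged to the place where it was created, once we know the arguments it receives. This is the forward and backward discipline of the Dialectica interpretation [6, 20]. We show that it turns a reference into a least fixed point in a lattice defined by induction on types.

Our results concern anonymous threads over a sequentially consistent read/write store. Specifically:

- We give a semantics that is sound and complete for failure against concurrent clients, over any data domain (Theorem 5).
- We give an exact model for persistent higher-order cells, including dynamically allocated ones (Theorem 10).
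- We deduce that safety of HOLi libraries against concurrent clients is decidable over finite data (Theorem 14).
- Over any data domain, we translate this safety question into a formula with no store, threads or unknown code (Theorem 15).

Sequential clients are a special case of concurrent ones. Over finite data we thus also obtain a terminating, sound check for the problem of [13], each of whose alarms is realised by a concurrent client. It is not complete for sequential clients, and no algorithm can be (Proposition 2). Two simulation proofs are given in the Appendix.

## 2 A Language for Concurrent Higher-Order Libraries

### 2.1 Syntax and operational semantics

We use HOLi [13], extended with $\mathtt{fork}$:

$$\begin{aligned}
\theta ::={}& \mathtt{unit}\mid\mathtt{int}\mid\theta\times\theta\mid\theta\to\theta\\
M ::={}& x\mid m\mid()\mid i\mid M\oplus M\mid\langle M,M\rangle\mid\pi_jM\mid\lambda x.M\mid MM\mid r:=M\mid{!r}\\
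&\mid\mathtt{if}\ M\ \mathtt{then}\ M\ \mathtt{else}\ M\mid\mathtt{let}\ x=M\ \mathtt{in}\ M\mid\mathtt{letrec}\ f=\lambda x.M\ \mathtt{in}\ M\\
&\mid\mathtt{assert}(M)\mid\mathtt{fork}\ M
\end{aligned}$$

Here $m$ ranges over method names and $r$ over global references. The type $\mathtt{int}$ is interpreted in a *data domain* $D\supseteq\{0,1\}$, with a constant $i$ for each element and total operations $\oplus$. Examples are $\mathbb Z$ and machine words.

A *library* $L$ declares abstract methods. It defines mutually recursive public and private methods $m=\lambda x.M$, and global references, each initialised with a constant or an abstraction. A *client* $C$ for $L$ defines the abstract methods of $L$, may call the public ones, and has a main term. It also has its own references and private methods, and neither side can name those of the other. A client is *good* if it has no assertions. We write $L;C$ for the linked program.

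A configuration is a finite multiset of closed terms, the *threads*, together with a store. In each step one thread makes a call-by-value reduction. The thread $E[\mathtt{fork}\ M]$ becomes the two threads $E[()]$ and $M$. Each read and each write is a separate atomic step. We treat abstractions as values. The semantics in [13] gives them fresh names instead, which makes no difference as names cannot be compared.

**Definition 1.** A program *fails* if some run reaches a thread $E[\mathtt{assert}(0)]$. A library $L$ *fails concurrently* if $L;C$ fails for some good client $C$. A fork-free $L$ *fails sequentially* if this holds for a fork-free $C$.

The next observation is folklore (cf. [9]). It explains our assumptions.

**Proposition 2 (Limits).** *For $D=\{0,1\}$, sequential failure is undecidable. So is concurrent failure if libraries may use an atomic test-and-set, or may allocate ML-like local references.*

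*Proof.* Represent a counter by references $z:\mathtt{int}$, initially $1$, and $h:\mathtt{unit}\to\mathtt{unit}$. The zero test is $!z$, decrement is $(!h)()$, and increment is
$$\mathtt{let}\ b={!z}\ \mathtt{in}\ \mathtt{let}\ f={!h}\ \mathtt{in}\ z:=0;\ h:=\lambda\_.(z:=b;\ h:=f).$$
Let the only public method simulate a two-counter machine and execute $\mathtt{assert}(0)$ if it halts. A sequential client can call it only once, since it never returns. A test-and-set guard admits only one thread. With local references, each call can allocate its own counters. In all three cases the library fails iff the machine halts. ∎

It is convenient to allow in clients a term $\mathtt{any}:\mathtt{int}$ that returns an arbitrary element of $D$. This does not change concurrent failure. If a failing run draws the values $i_1,\dots,i_q$, replace $\mathtt{any}$ by
$$\mathtt{fork}(z:=i_1);\ \dots;\ \mathtt{fork}(z:=i_q);\ !z$$
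for a new client reference $z$, and schedule the required write just before each read.

### 2.2 Continuation-passing form

To treat calls and returns uniformly, we pass to the following calculus of types, values and processes:

$$\begin{aligned}
\sigma&::=\beta\mid\sigma\times\sigma\mid\neg\sigma\\
V,W,K&::=x\mid d\mid\mathit{port}\mid V\oplus W\mid\langle V,W\rangle\mid\pi_jV\mid\lambda x.P\\
P,Q&::=\mathbf 0\mid V\,W\mid P\parallel Q\mid\mathtt{if}\ V\ \mathtt{then}\ P\ \mathtt{else}\ Q\mid\mathtt{any}\ x.P
\end{aligned}$$

Here $\beta$ ranges over base types and $d$ over their elements, and $\mathtt{any}$ binds a variable of base type. If $x:\sigma$ then $\lambda x.P:\neg\sigma$. An application $V\,W$ requires $V:\neg\sigma$ and $W:\sigma$. *Ports* are constants of negated type. For now they are $\mathit{fail}:\neg\mathtt{unit}$ and, for each reference $r$ of type $\sigma$,
$$\mathit{get}_r:\neg\neg\sigma,\qquad \mathit{put}_r:\neg(\sigma\times\neg\mathtt{unit}).$$

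A term is *closed* if it has no free variables; it may contain ports. We identify terms up to evaluating $\oplus$ on constants and $\pi_j$ on pairs. Thus a closed value is a constant, a pair, an abstraction or a port. *Local steps* are:

$$(\lambda x.P)V\leadsto P[V/x],\qquad P_1\parallel P_2\leadsto P_j,\qquad\mathtt{any}\ x.P\leadsto P[d/x],$$

together with the step from a conditional to its selected branch (the first iff the test is not $0$).

Configurations again consist of threads and a store $S$. Threads take local steps, except that $P_1\parallel P_2$ splits into two threads. The thread $\mathit{get}_r\,K$ becomes $K\,S(r)$. The thread $\mathit{put}_r\langle V,K\rangle$ becomes $K()$ and sets $r$ to $V$. A run fails if it reaches the thread $\mathit{fail}()$.

We use the standard translation [21]. First remove $\mathtt{letrec}$ by λ-lifting. Then name intermediate results with $\mathtt{let}$, so that all operands are *simple* terms $e$. These are built from variables, constants, method names and abstractions by $\oplus$, pairing and projection. Finally, regard each method as a reference that is initialised with its body and never assigned.

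Set $(\theta\to\theta')^\circ=\neg(\theta^\circ\times\neg\theta'^\circ)$, and define $e^\circ$ and $M{:}K$ as follows. The omitted cases are homomorphic.

$$\begin{aligned}
(\lambda x.M)^\circ&=\lambda\langle x,k\rangle.(M{:}k) & m^\circ&=\lambda z.\mathit{get}_m(\lambda f.fz)\\
e{:}K&=K\,e^\circ & (e_1e_2){:}K&=e_1^\circ\langle e_2^\circ,K\rangle\\
(!r){:}K&=\mathit{get}_rK & (r:=e){:}K&=\mathit{put}_r\langle e^\circ,K\rangle\\
\mathtt{any}{:}K&=\mathtt{any}\ x.Kx & (\mathtt{fork}\ M){:}K&=(M{:}\lambda\_.\mathbf 0)\parallel K()
\end{aligned}$$
$$\begin{aligned}
(\mathtt{let}\ x=M\ \mathtt{in}\ N){:}K&=M{:}(\lambda x.N{:}K)\\
(\mathtt{if}\ e\ \mathtt{then}\ M\ \mathtt{else}\ N){:}K&=\mathtt{if}\ e^\circ\ \mathtt{then}\ M{:}K\ \mathtt{else}\ N{:}K\\
\mathtt{assert}(e){:}K&=\mathtt{if}\ e^\circ\ \mathtt{then}\ K()\ \mathtt{else}\ \mathit{fail}()
\end{aligned}$$

A thread $M$ is translated to $M{:}\lambda\_.\mathbf 0$, and stores are translated pointwise.

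**Lemma 3.** *A program fails iff its translation does.*

*Proof.* Evaluation contexts are now nested lets. Put $K_\bullet=\lambda\_.\mathbf 0$ and $K_{E[\mathtt{let}\ x=\bullet\ \mathtt{in}\ N]}=\lambda x.N{:}K_E$. The thread $E[M]$ translates to $M{:}K_E$, and translation commutes with substitution of values. By the clauses above, reductions of a thread correspond one-to-one to steps of its translation, with three exceptions:

- A failed assertion steps to $\mathit{fail}()$.
- A finished thread steps to $\mathbf 0$.
- A call to a named method takes four steps. These are deterministic and independent of other threads, as methods are never assigned.

Hence failing runs transfer in both directions. ∎

## 3 Clocked Semantics

Fix a library $L$. We replace the unknown client by a stateless *tester*, in the manner of the demonic contexts of [22]. At base types, let $\mathit{gen}_{\mathtt{unit}}=()$, $\mathit{gen}_{\mathtt{int}}=\mathtt{any}$ and $\mathit{use}(x)=()$. At other types:

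$$\begin{aligned}
\mathit{gen}_{\theta\times\theta'}&=\langle\mathit{gen}_\theta,\mathit{gen}_{\theta'}\rangle\\
\mathit{gen}_{\theta\to\theta'}&=\lambda x.\ \mathtt{fork}(\mathit{use}_\theta(x));\ \mathit{gen}_{\theta'}\\
\mathit{use}_{\theta\times\theta'}(x)&=\mathtt{fork}(\mathit{use}_\theta(\pi_1x));\ \mathit{use}_{\theta'}(\pi_2x)\\
\mathit{use}_{\theta\to\theta'}(f)&=\mathtt{let}\ x=\mathit{gen}_\theta\ \mathtt{in}\ \mathtt{let}\ y=f\,x\ \mathtt{in}\ \mathit{use}_{\theta'}(y)
\end{aligned}$$

Let $T$ be the term that forks $\mathit{use}(m)$ for each public method $m$, and let $P_T$ be its translation. The client $T_N$ defines each abstract method of type $\theta$ as $\mathit{gen}_\theta$, and its main term forks $N$ copies of $T$. These definitions are not recursive, so we inline them into $L$.

Choose an enumeration $r_1,\dots,r_n$ of the references of $L$, including its defined methods. It represents a guess of the order in which they are first assigned, as in [3]. Let $I_j$ be the translated initial value of $r_j$ after inlining, and write $\mathit{get}_j,\mathit{put}_j$ for its ports. The *clocked semantics* derives judgements $t\vdash P$, where $t\in\{0,\dots,n\}$ and $P$ is closed:

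$$\frac{}{0\vdash P_T}\,(\text{Start})\qquad
\frac{t\vdash P\quad P\leadsto P'}{t\vdash P'}\,(\text{Loc})\qquad
\frac{t\vdash\mathit{put}_j\langle V,K\rangle}{\max(t,j)\vdash K()}\,(\text{Put})$$

$$\frac{t\vdash\mathit{get}_jK\quad t<j}{t\vdash K\,I_j}\,(\text{Init})\qquad
\frac{t\vdash\mathit{get}_jK\quad t'\vdash\mathit{put}_j\langle V,K'\rangle}{\max(t,t',j)\vdash K\,V}\,(\text{Get})$$

There is no store in these rules. Any derivable write can serve any derivable read of the same reference. The time $t$ records that the initial values of $r_1,\dots,r_t$ are no longer available.

**Example 4.** In the registry, let `hook` be $r_j$. The write `ready := 1` follows a write to `hook`, so it is derivable only at times $t\geq j$. By (Get), a process that has read $1$ from `ready` also has time at least $j$. It therefore cannot use (Init) on `hook`.

**Theorem 5 (Soundness and Completeness).** *Over any data domain, the following are equivalent:*

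1. *$L$ fails concurrently;*
2. *$t\vdash\mathit{fail}()$ for some enumeration and some $t$;*
3. *$L;T_N$ fails for some $N$.*

*Proof.* 1 to 2 is Lemma 6, and 2 to 3 is Lemma 7. For 3 to 1, eliminate $\mathtt{any}$ as in Section 2.1. ∎

**Lemma 6 (Simulation).** *If $L;C$ fails for a good client $C$, then $t\vdash\mathit{fail}()$ for some enumeration and some $t$.*

The proof is in Appendix A.

**Lemma 7 (Realisability).** *If $t\vdash\mathit{fail}()$ has a derivation tree with $N$ leaves, then $L;T_N$ fails.*

*Proof.* Times never decrease from a premise to its conclusion. We can therefore list the inner nodes of the tree by non-decreasing time, with premises before conclusions.

Fork one copy of $P_T$ for each leaf, and regard the leaves as visited. Visit the inner nodes in the listed order. We maintain that each visited node without a visited parent owns a separate thread, whose current process is the one at that node.

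- At (Loc) and (Put), the thread of the premise takes the corresponding step. If it splits, the unused half is never scheduled.
- At (Get), the thread of the second premise writes. The thread of the first premise reads immediately afterwards.
- At (Init), with time $t<j$, all nodes visited so far have time at most $t$. Writes to $r_j$ are executed only at nodes of time at least $j$. So $r_j$ still holds $I_j$, and the thread reads it.

At the root we obtain the thread $\mathit{fail}()$. Lemma 3 concludes the proof. ∎

## 4 A Model of Persistent Store

### 4.1 Persistent cells

We isolate the remaining problem in a small calculus. Extend processes with $\mathtt{new}(s,g).P$, which binds a *send* end $s:\neg\sigma$ and a *get* end $g:\neg\neg\sigma$.

A cell is named after the closed process that allocates it. Thus the ports are now generated inductively: they are $\mathit{fail}$, and $s_c,g_c$ for each closed process $c=\mathtt{new}(s,g).P$ over previously generated ports. We add the local step
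$$c\leadsto P[s_c/s,\ g_c/g].$$

A *persistent program* is a closed process $P_0$ with no port other than $\mathit{fail}$. Its reachable set $\mathcal R$ is the least set that contains $P_0$, is closed under $\leadsto$, and satisfies
$$s_c\,V\in\mathcal R\ \text{ and }\ g_c\,K\in\mathcal R\quad\Longrightarrow\quad K\,V\in\mathcal R.\tag{Com}$$
The program *fails* if $\mathit{fail}()\in\mathcal R$. A stored closure may access the cell that holds it, so recursion is expressible and infinitely many cells may be allocated.

**Lemma 8 (Encoding).** *From $L$ and an enumeration one can construct a persistent program $\Omega$ that fails iff $t\vdash\mathit{fail}()$ for some $t$.*

The construction passes the time as an extra argument. It is given in Appendix B.

### 4.2 Profiles and uses

To each type $\sigma$ we assign a poset $|\sigma|$ of *profiles* and a complete lattice $\|\sigma\|$ of *uses*:

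$$\begin{aligned}
|\beta|&=\text{the elements of }\beta,\text{ discretely ordered} & \|\beta\|&=\{\bot\}\\
|\sigma\times\tau|&=|\sigma|\times|\tau| & \|\sigma\times\tau\|&=\|\sigma\|\times\|\tau\|\\
|\neg\sigma|&=\text{monotone maps }|\sigma|\to\|\sigma\| & \|\neg\sigma\|&=\text{down-closed subsets of }|\sigma|
\end{aligned}$$

Products and maps are ordered pointwise, and sets by inclusion. A use of a function lists the profiles of the arguments it receives. A profile of a function says how an argument will eventually be used once it is passed in, whether directly or through the store.

An *identifier* is a variable or a port. An *environment* $\gamma$ gives each identifier a profile, and a *use map* $\upsilon$ gives each identifier a use. We write $\{x\mapsto u\}$ for the use map that is $u$ at $x$ and $\bot$ elsewhere, and $\upsilon\setminus x$ for $\upsilon$ with $x$ reset to $\bot$.

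A process denotes a use map $[\![P]\!]\gamma$. A value $V:\sigma$ has a profile $V^+\gamma\in|\sigma|$. It also has, for each $u\in\|\sigma\|$, a use map $V^-\gamma\,u$, which says how the identifiers in $V$ are used when $V$ is used as $u$. With $x$ ranging over identifiers in the first line:

$$\begin{aligned}
x^+\gamma&=\gamma(x) & x^-\gamma\,u&=\{x\mapsto u\}\\
d^+\gamma&=d & d^-\gamma\,u&=\bot\\
(V\oplus W)^+\gamma&=V^+\gamma\oplus W^+\gamma & (V\oplus W)^-\gamma\,u&=\bot\\
\langle V,W\rangle^+\gamma&=(V^+\gamma,W^+\gamma) & \langle V,W\rangle^-\gamma\,(u,u')&=V^-\gamma\,u\sqcup W^-\gamma\,u'\\
(\pi_1V)^+\gamma&=\pi_1(V^+\gamma) & (\pi_1V)^-\gamma\,u&=V^-\gamma\,(u,\bot)\\
(\lambda x.P)^+\gamma&=a\mapsto([\![P]\!]\gamma[x\mapsto a])(x) & (\lambda x.P)^-\gamma\,u&=\bigsqcup_{a\in u}([\![P]\!]\gamma[x\mapsto a])\setminus x
\end{aligned}$$

The case of $\pi_2$ is symmetric. A conditional denotes the branch selected by the profile of its test, and:

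$$[\![\mathbf 0]\!]\gamma=\bot,\qquad[\![P\parallel Q]\!]\gamma=[\![P]\!]\gamma\sqcup[\![Q]\!]\gamma,\qquad[\![\mathtt{any}\ x.P]\!]\gamma=\bigsqcup_d[\![P]\!]\gamma[x\mapsto d],$$

$$[\![V\,W]\!]\gamma=V^-\gamma\,({\downarrow}a)\ \sqcup\ W^-\gamma\,(f(a))\qquad\text{where }f=V^+\gamma,\ a=W^+\gamma.$$

A cell of type $\sigma$ is described by the set $A\in\|\neg\sigma\|$ of profiles sent to it and the set $B\in\|\neg\neg\sigma\|$ of profiles of its readers. Sending a value subjects it to every reader, and a reader receives everything sent. So we put
$$\gamma_{A,B}=\gamma\Big[\ s\mapsto\big(a\mapsto\textstyle\bigsqcup_{k\in B}k(a)\big),\ \ g\mapsto(k\mapsto A)\ \Big]$$
and define
$$[\![\mathtt{new}(s,g).P]\!]\gamma=([\![P]\!]\gamma_{A,B})\setminus s,g,$$
where $(A,B)$ is the least fixed point of
$$\Phi(A,B)=\big(([\![P]\!]\gamma_{A,B})(s),\ ([\![P]\!]\gamma_{A,B})(g)\big).$$

An induction on terms gives three basic facts:

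- All these operations are monotone in $\gamma$ and $u$, so the fixed point exists. For conditionals this holds because base types are discrete.
- A denotation depends only on the identifiers free in the term, and use maps are $\bot$ at all others.
- Each map $V^-\gamma$ preserves arbitrary joins.

In particular $V^-\gamma\,\bot=\bot$, so the model respects $\pi_j\langle V_1,V_2\rangle=V_j$.

**Example 9.** Let $F_0=\lambda\_.\mathit{fail}()$ and $F_{i+1}=\lambda\_.s\,F_i$, and consider
$$\mathtt{new}(s,g).\ s\,F_q\parallel g(\lambda f.f()).$$
The $F_i$ all write different things, yet they have the same profile, since $|\neg\mathtt{unit}|$ is a singleton. The reader calls its argument. Hence, at the fixed point, the profile of $s$ says that its argument is called. The denotation of $s\,F_q$ then propagates this use inwards to $\mathit{fail}$, whatever $q$ is.

### 4.3 Adequacy

As $|\neg\mathtt{unit}|$ is a singleton, the denotation $[\![P_0]\!]$ of a program does not depend on the environment.

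**Theorem 10 (Adequacy).** *Over any data domain, a persistent program $P_0$ fails iff $[\![P_0]\!](\mathit{fail})\neq\emptyset$.*

*Proof.* The two directions are Lemmas 12 and 13. ∎

**Lemma 11 (Substitution).** *Suppose $x$ is not free in $V$. Put $\gamma'=\gamma[x\mapsto V^+\gamma]$ and $\Theta(\upsilon)=(\upsilon\setminus x)\sqcup V^-\gamma\,(\upsilon(x))$. Then*
$$[\![P[V/x]]\!]\gamma=\Theta([\![P]\!]\gamma'),\quad(W[V/x])^+\gamma=W^+\gamma',\quad(W[V/x])^-\gamma\,u=\Theta(W^-\gamma'u).$$
*Consequently $[\![(\lambda x.P)V]\!]\gamma=[\![P[V/x]]\!]\gamma$.*

*Proof.* We argue by simultaneous induction on $P$ and $W$. Identifiers are immediate. The map $\Theta$ preserves arbitrary joins, which settles the other cases without binders.

For a bound variable $y$, chosen different from $x$ and not free in $V$, we have
$$\Theta(\upsilon)(y)=\upsilon(y),\qquad\Theta(\upsilon)\setminus y=\Theta(\upsilon\setminus y).$$
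The first equation shows that the two sides have the same profile in the case of an abstraction, and the same map $\Phi$ in the case of $\mathtt{new}$. The second, with preservation of joins, gives the equations for use maps under all binders.

For the last claim, monotonicity gives $(\lambda x.P)^-\gamma\,({\downarrow}V^+\gamma)=([\![P]\!]\gamma')\setminus x$. So the clause for application yields $\Theta([\![P]\!]\gamma')$. ∎

**Lemma 12 (No missed failures).** *If $[\![P_0]\!](\mathit{fail})=\emptyset$ then $P_0$ does not fail.*

*Proof.* We define an environment $\gamma^*$ and a use map $\upsilon^*$ on ports, by recursion on their generation. Let $\upsilon^*(\mathit{fail})=\emptyset$. For a cell $c$, let $(A_c,B_c)$ be the fixed point used in $[\![c]\!]\gamma^*$, which involves only older ports. Put
$$\gamma^*(s_c)=a\mapsto\bigsqcup_{k\in B_c}k(a),\quad\gamma^*(g_c)=k\mapsto A_c,\quad\upsilon^*(s_c)=A_c,\quad\upsilon^*(g_c)=B_c.$$

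We claim that $[\![P]\!]\gamma^*\leq\upsilon^*$ for all $P\in\mathcal R$. This excludes $\mathit{fail}()$, whose use of $\mathit{fail}$ is nonempty.

The claim holds for $P_0$ by assumption. By Lemma 11, local steps other than allocation do not increase the denotation. In an allocation $c\leadsto P[s_c/s,g_c/g]$, the ports $s_c,g_c$ do not occur in $P$. The new denotation is therefore $A_c$ at $s_c$ and $B_c$ at $g_c$, and agrees with $[\![c]\!]\gamma^*$ elsewhere.

For (Com), let $a=V^+\gamma^*$ and $k=K^+\gamma^*$. The premises denote
$$\begin{aligned}
[\![s_cV]\!]\gamma^*&=\{s_c\mapsto{\downarrow}a\}\sqcup V^-\gamma^*\big(\textstyle\bigsqcup_{k'\in B_c}k'(a)\big),\\
[\![g_cK]\!]\gamma^*&=\{g_c\mapsto{\downarrow}k\}\sqcup K^-\gamma^*A_c.
\end{aligned}$$
Both are below $\upsilon^*$, so $a\in A_c$ and $k\in B_c$. Hence
$$[\![K\,V]\!]\gamma^*=K^-\gamma^*({\downarrow}a)\sqcup V^-\gamma^*(k(a))\ \leq\ [\![g_cK]\!]\gamma^*\sqcup[\![s_cV]\!]\gamma^*\ \leq\ \upsilon^*.\qquad∎$$

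**Lemma 13 (No spurious failures).** *If $[\![P_0]\!](\mathit{fail})\neq\emptyset$ then $P_0$ fails.*

*Proof.* We use a logical relation over the fixed set $\mathcal R$. For closed $V:\sigma$, we define $V\vDash a$ for profiles $a$ and $V\Vdash u$ for uses $u$, by induction on $\sigma$. At base types, $V\vDash d$ iff $V=d$, and $V\Vdash\bot$ always. At products both relations are componentwise. At negated types:

- $V\vDash f$ iff, whenever $W\vDash a$ and $V\,W\in\mathcal R$, we have $W\Vdash f(a)$.
- $V\Vdash u$ iff, for each $a\in u$, there is $W\vDash a$ with $V\,W\in\mathcal R$.

By induction on types, both relations are down-closed on the right, and $\Vdash$ is closed under arbitrary joins.

Let $\rho$ substitute closed values for the identifiers free in a term, with $\rho(x)\vDash\gamma(x)$ for each $x$. Write $\rho\Vdash\upsilon$ if $\rho(x)\Vdash\upsilon(x)$ for each $x$. We prove, by simultaneous induction on terms:

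1. $V\rho\vDash V^+\gamma$;
2. if $V\rho\Vdash u$ then $\rho\Vdash V^-\gamma\,u$;
3. if $P\rho\in\mathcal R$ then $\rho\Vdash[\![P]\!]\gamma$.

Identifiers, constants, operations, pairs, projections and $\mathbf 0$ follow from the definitions. Parallel composition, conditionals and $\mathtt{any}$ follow because $\mathcal R$ is closed under local steps and $\Vdash$ under joins.

*Abstraction.* Suppose $W\vDash a$ and $((\lambda x.P)\rho)\,W\in\mathcal R$. Then $P\rho[W/x]\in\mathcal R$, so by induction $\rho[x\mapsto W]\Vdash[\![P]\!]\gamma[x\mapsto a]$. The component at $x$ proves (1). For (2), the hypothesis supplies such a $W$ for each $a\in u$, and we join the remaining components over all $a\in u$.

*Application.* Suppose $(V\,W)\rho\in\mathcal R$, and let $f=V^+\gamma$ and $a=W^+\gamma$. By (1), $V\rho\vDash f$ and $W\rho\vDash a$. Hence $W\rho\Vdash f(a)$ and, by down-closure, $V\rho\Vdash{\downarrow}a$. Now apply (2) to both.

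*Allocation.* Suppose $c=(\mathtt{new}(s,g).P)\rho\in\mathcal R$. Let $A$ and $B$ be the largest uses with $s_c\Vdash A$ and $g_c\Vdash B$. We check that both ports satisfy their profiles in $\gamma_{A,B}$.

- Let $W\vDash a$ and $s_cW\in\mathcal R$. Each $k\in B$ has a witness $K\vDash k$ with $g_cK\in\mathcal R$. By (Com), $K\,W\in\mathcal R$, so $W\Vdash k(a)$. Thus $W\Vdash\bigsqcup_{k\in B}k(a)$.
- Let $g_cK\in\mathcal R$. Each $a\in A$ has a witness $W\vDash a$ with $s_cW\in\mathcal R$. By (Com), $K\,W\in\mathcal R$. Thus $K\Vdash A$.

Let $\rho'=\rho[s\mapsto s_c,g\mapsto g_c]$. Since $P\rho'\in\mathcal R$, induction gives $\rho'\Vdash[\![P]\!]\gamma_{A,B}$. By maximality of $A$ and $B$, we get $\Phi(A,B)\leq(A,B)$. So the least fixed point of $\Phi$ is below $(A,B)$, and (3) follows by monotonicity and down-closure.

Finally, $\mathit{fail}$ satisfies its unique profile, as $\|\mathtt{unit}\|$ is trivial. So (3) applies to $P_0$ and gives $\mathit{fail}\Vdash[\![P_0]\!](\mathit{fail})$. This use is nonempty, and therefore $\mathit{fail}()\in\mathcal R$. ∎

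## 5 Unbounded Analysis for Libraries

The *depth* of a library is the largest nesting of arrows in the types of its methods, references and subterms.

**Theorem 14 (Decidability).** *Given a finite data domain with its operation tables and a library $L$, it is decidable whether $L$ fails concurrently. The problem is elementary for each fixed depth, and non-elementary in general.*

*Proof.* By Theorem 5, Lemma 8 and Theorem 10, $L$ fails concurrently iff $[\![\Omega]\!](\mathit{fail})\neq\emptyset$ for one of the $n!$ enumerations. Over finite data, every $|\sigma|$ and $\|\sigma\|$ is finite and computable. We tabulate the denotation of each subterm of $\Omega$ over the environments for its free identifiers, computing fixed points by iteration.

The size of $\Omega$ is elementary in that of $L$. If $L$ has depth $h$, negations in the types of $\Omega$ are nested $O(h)$ deep. The tables are therefore bounded by a tower of exponentials of height $O(h)$.

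For the lower bound, reachability is non-elementary for closed call-by-value Boolean programs with recursion and nondeterministic choice [24]. Make such a program the body of the only public method, and obtain choices from an abstract method of type $\mathtt{unit}\to\mathtt{int}$. The library has no references, so it fails concurrently iff the program can fail. ∎

Over infinite data the model still gives a translation. A *pure formula* is a closed term of type $o$ in the simply typed λ-calculus with:

- base types and their operations, and products;
- truth values, disjunction, conditionals and existential quantification over base types;
- least fixed points at products of predicate types.

We interpret $o$ as $\{0\leq1\}$ and function types by monotone maps. This is a disjunctive least-fixed-point fragment of the logics used to verify pure higher-order programs [5, 11].

**Theorem 15 (Store elimination).** *From $L$ one can construct a pure formula, independent of the interpretation of $\mathtt{int}$ and its operations, that is true in a data domain iff $L$ fails concurrently over that domain.*

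*Proof.* In Section 4.2, replace down-closed subsets of $|\sigma|$ by the type $(|\sigma|\to o)\to o$. Replace ${\downarrow}a$ by $\lambda\varphi.\varphi\,a$, and $\bigsqcup_{a\in u}F(a)$ by $\lambda\varphi.u(\lambda a.F(a)\,\varphi)$, componentwise on products. The remaining joins become pointwise falsity, disjunction and existential quantification. Restricting environments and use maps to free identifiers makes them tuples. Every clause is now a term of the pure calculus.

Relate the old and new interpretations by a logical relation $\sim$. It is equality at base types and is defined as usual at products and maps. For uses of $\neg\sigma$, let $u\sim u'$ iff
$$u'(\varphi')=\sup_{a\in u}\varphi(a)$$
for all monotone predicates $\varphi,\varphi'$ that agree on related arguments. We check the operations involved.

- If $a\sim a'$ then ${\downarrow}a\sim\lambda\varphi.\varphi\,a'$, since $\varphi$ is monotone.
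- For $\bigsqcup_{a\in u}F(a)$, with $F\sim F'$, apply $u\sim u'$ to the predicates $a\mapsto\sup_{b\in F(a)}\varphi(b)$ and $a'\mapsto F'(a')\,\varphi'$.
- The relation on uses is closed under arbitrary joins. By transfinite iteration, related maps thus have related least fixed points.

By induction on terms, the two denotations of $\Omega$ are related. If $u\sim u'$ are their components at $\mathit{fail}$, then $u\neq\emptyset$ iff $u'(\lambda\_.1)=1$. Take the disjunction of the formulas $u'(\lambda\_.1)$ over all enumerations. ∎

No such data-independent translation exists for sequential failure. Pure formulas are decidable over finite data, so it would contradict Proposition 2.

## 6 Related Work

HOLi and its safety problem are due to Lin and Tzevelekos [13]. Their analysis is exact for sequential clients up to chosen bounds, whereas ours is exact for concurrent clients without bounds. Murawski and Tzevelekos [15] study linearisability for a concurrent relative of the language. Their setting has a fixed number of threads, thread identifiers and locks, and is outside the scope of our results.

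The closest decidability results are in parameterised verification. Hague [8] and Esparza, Ganty and Majumdar [7] treat anonymous pushdown threads sharing a read/write register. La Torre, Muscholl and Walukiewicz [12], and Muscholl, Seidl and Walukiewicz [16], cover higher-order pushdown threads, the latter with dynamic spawning. Lemma 7 adapts the copycat argument of this line of work, together with the first-write orders used for initialised registers [3, 25]. In all these models shared variables have finite range, so threads cannot exchange closures. Several of them allow a distinguished leader. With higher-order store this is undecidable, as the leader could run the machine of Proposition 2.

For sequential programs, Kobayashi [9] gives simple undecidability proofs for references and a linearly typed decidable fragment with Boolean cells. Bunting and Murawski [4] decide contextual equivalence for finitary recursion-free programs with first-order references, in contexts with general references and continuations. Baldacchino and Murawski [2] study the addition of loops. To our knowledge, Theorem 14 is the first exact decision procedure for safety that admits recursion, arbitrary simple types and unrestricted global references to functions together.

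Our tester follows the demonic contexts of soft contract verification [22]. The stateful version of that approach [17] terminates by over-approximating closures and the store. Exact flow analyses are known for pure simply typed programs [14, 23]. Theorem 10 can be read as extending them to flow-insensitive higher-order cells. Stores that accumulate values occur in region calculi [1], and rule (Com) is that of the persistent π-calculus [19].

The forward and backward clauses for abstraction and application are a monotone form of the Diller–Nahm variant of Gödel's interpretation [6]. Reading the backward map as tracking accesses to variables is due to Pédrot [20]. Our contribution to the model is the interpretation of cells and its adequacy.

## 7 Future Directions

We have not implemented the analysis, and tabulating the model is impractical. Theorem 15 suggests passing the formula to an existing solver instead, after sharing repeated subterms. The exact complexity at each depth is open, since continuation-passing is known to give loose bounds for call-by-value programs [24]. Proposition 2 rules out unrestricted locks, but leaves room for locking disciplines under which protected data cannot control access to higher-order references. Finally, characterising the definable profiles could lead to a decision procedure for contextual equivalence of persistent programs.

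## A Simulation of Arbitrary Clients

### A.1 Hostile values

View a closed value as a tree of pairs. Its *data* are the leaves of base type, and its *components* are the leaves of negated type. By induction on types we define:

- A closed value is *hostile* if, for each component $H:\neg\sigma$ and each closed $W:\sigma$, the process $H\,W$ exposes every component of $W$.
- A process $P$ *exposes* $F:\neg\tau$ if, for each choice of data for $\tau$, there is a hostile $X:\tau$ with that data such that $P\leadsto^*F\,X$.

**Lemma 16.** *Let $K$ and $W$ be closed and of the appropriate types.*

1. *For each choice of data for $\theta^\circ$, there is a hostile $X$ with that data such that $\mathit{gen}_\theta{:}K\leadsto^*K\,X$.*
2. *$(\mathit{use}_\theta(x){:}K)[W/x]$ exposes every component of $W$.*

*Proof.* We argue by induction on the type. Base types and products are immediate. Consider $\theta\to\theta'$.

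For (1), take $X=(\mathit{gen}_{\theta\to\theta'})^\circ$. The process $X\langle W',K'\rangle$ reaches both $(\mathit{use}_\theta(x){:}\lambda\_.\mathbf 0)[W'/x]$ and $\mathit{gen}_{\theta'}{:}K'$ by local steps. By induction, the former exposes the components of $W'$ and the latter exposes $K'$. So $X$ is hostile.

For (2), by induction the process reaches $W\langle X,\ \lambda y.\mathit{use}_{\theta'}(y){:}K\rangle$ for a hostile $X$ with any chosen data. The continuation is hostile by (2) at $\theta'$. ∎

### A.2 Proof of Lemma 6

By Lemma 3, there is a failing run of the translation of $L;C$. Enumerate the references of $L$ in the order of their first assignment in this run, with the unassigned ones last. The *phase* $p$ of a configuration is the number of them assigned so far.

Write $\vdash_pP$ if $t\vdash P$ for some $t\leq p$. Call $F:\neg\tau$ *exposed* in phase $p$ if, for each choice of data, $\vdash_pF\,X$ for a hostile $X$ with that data.

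A *library term* is a possibly open term whose ports are among $\mathit{fail}$ and those of the references of $L$. A *client term* is one whose ports all belong to references of $C$. We write $G[\vec V]$ for the result of substituting closed values $\vec V$ for the free variables of $G$.

For each phase, we define a relation $V\preceq W$ on closed values of equal type, and a set of *public* closed values. They are the least ones such that:

- **(a)** Constants of base type are public and related to themselves. Pairs are treated componentwise.
- **(b)** $G[\vec V]\preceq G[\vec W]$ if $G$ is a library abstraction or port and $\vec V\preceq\vec W$.
- **(c)** $F\preceq H$ if $F:\neg\sigma$ is public and $H$ is hostile.
- **(d)** $G[\vec V]$ is public if $G$ is a client abstraction or port and $\vec V$ are public.
- **(e)** $F$ is public if $F\preceq F'$ by rule (b) for some exposed $F'$.

Both notions grow with the phase. We use three facts.

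- **(F1)** The conclusions of (b) and (d) hold for all library and client values $G$, respectively. This is by induction on $G$, since only (a) applies at base and product types.
- **(F2)** If $X$ is public and $X'$ is hostile with the same data, then $X\preceq X'$. This is by (a) and (c).
- **(F3)** If $X\preceq X'$ and all components of $X'$ are exposed, then $X$ is public. Indeed, a component related by (c) is already public, and one related by (b) is public by (e).

We show that each configuration of the run, with store $S$ and phase $p$, satisfies the following invariant.

1. Each thread is $Q[\vec V]$, where either $Q$ is a library process and $\vdash_pQ[\vec W]$ for some $\vec W$ with $\vec V\preceq\vec W$, or $Q$ is a client process and $\vec V$ are public.
2. Client references hold public values.
3. If $j>p$ then $S(r_j)\preceq I_j$. If $j\leq p$ then $S(r_j)\preceq W$ for some $W,K$ with $\vdash_p\mathit{put}_j\langle W,K\rangle$.

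*Initial configuration.* For each public method $m$ of $L$, the value $m^\circ$ is related to itself by (b) and exposed by Lemma 16. So it is public. As $C$ is good, its code consists of client terms instantiated with these values. This gives 1 and, by (F1), 2.

For each abstract method $m$ of $L$, the value $m^\circ$ is public by (d). By (c) and Lemma 16, it is related to the corresponding $\mathit{gen}^\circ$. This gives 3 by (F1).

*Steps other than applications.* Splitting, conditionals and $\mathtt{any}$ preserve either alternative in 1. For a library process we use (Loc) and the fact that related constants are equal.

*Applications.* By (F1), a thread $F\,X$ satisfies one of:

- **(L)** $F\preceq F'$, $X\preceq X'$ and $\vdash_pF'X'$, for some $F',X'$;
- **(C)** $F$ and $X$ are public.

Suppose (L) holds with $F\preceq F'$ by (c). Then $F'$ is hostile, so the components of $X'$ are exposed. By (F3), (C) holds.

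Suppose (C) holds with $F$ public by (e), through an exposed $F'$. Choose a hostile $X'$ with the data of $X$ such that $\vdash_pF'X'$. By (F2), (L) holds with $F\preceq F'$ by (b).

Only two cases therefore remain.

*Case (C), with $F$ public by (d).* If $F$ is an abstraction, the step yields a client process instantiated with public values. If $F$ is a client port, the step reads or stores a public value and then applies a public continuation to a public value. The invariant is preserved.

*Case (L), with $F\preceq F'$ by (b).*

- If $F$ is an abstraction, (Loc) matches the step.
- If $F=F'=\mathit{put}_j$, then $X=\langle V,K\rangle$ and $X'=\langle W,K'\rangle$, and the new phase is $p'=\max(p,j)$. The judgement $\vdash_pF'X'$ establishes 3 for $r_j$. Rule (Put) gives $\vdash_{p'}K'()$, which establishes 1.
- If $F=F'=\mathit{get}_j$, use 3 with (Init) when $j>p$ and with (Get) when $j\leq p$. Either way, $\vdash_pX'\,W$ for some $W$ with $S(r_j)\preceq W$. This establishes 1.

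Finally, apply the same case analysis to the thread $\mathit{fail}()$ that ends the run. The port $\mathit{fail}$ is not a client port, so the second case holds with $F'=\mathit{fail}$. Hence $\vdash_p\mathit{fail}()$. ∎

## B Encoding the Clock

We prove Lemma 8. Add a base type $\mathtt{time}=\{0,\dots,n\}$, with operations $\max$ and $<$, the latter returning $0$ or $1$. Translate types, values and processes by
$$\lceil\neg\sigma\rceil=\neg(\mathtt{time}\times\lceil\sigma\rceil),\qquad\lceil\lambda x.P\rceil=\lambda\langle t,x\rangle.\lceil P\rceil_t,\qquad\lceil V\,W\rceil_t=\lceil V\rceil\langle t,\lceil W\rceil\rangle,$$
and homomorphically on all other constructs except ports. Each $r_j$ receives a cell $(s_j,g_j)$ for written values and a cell $(s'_j,g'_j)$ for its initial value:

$$\begin{aligned}
\lceil\mathit{fail}\rceil={}&\lambda\_.\mathit{fail}()\\
\lceil\mathit{put}_j\rceil={}&\lambda\langle t,\langle x,k\rangle\rangle.\ s_j\langle\max(t,j),x\rangle\parallel k\langle\max(t,j),()\rangle\\
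\lceil\mathit{get}_j\rceil={}&\lambda\langle t,k\rangle.\ g_j\big(\lambda\langle t',x\rangle.k\langle\max(t,t'),x\rangle\big)\\
&\qquad\quad\parallel\mathtt{if}\ t<j\ \mathtt{then}\ g'_j(\lambda x.k\langle t,x\rangle)\ \mathtt{else}\ \mathbf 0
\end{aligned}$$

The program $\Omega$ allocates these $2n$ cells and then runs
$$\lceil P_T\rceil_0\parallel s'_1\lceil I_1\rceil\parallel\dots\parallel s'_n\lceil I_n\rceil.$$
No other allocation occurs, so we use the same names for the resulting ports. The translation commutes with substitution. An induction on derivations shows that $t\vdash P$ implies $\lceil P\rceil_t\in\mathcal R$. So $t\vdash\mathit{fail}()$ implies that $\Omega$ fails.

Conversely, let $\mathcal X$ consist of:

1. the processes met while $\Omega$ allocates its cells and splits into the displayed components;
2. all $\lceil P\rceil_t$ with $t\vdash P$;
3. for each such $P$ that applies a port, the instantiated body of the translated port, its parallel components and the selected branch of its conditional;
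4. the results of applying (Com) to the above.

We check that $\mathcal X$ is closed under the rules defining $\mathcal R$. If $P$ does not apply a port, the local steps of $\lceil P\rceil_t$ are matched by (Loc). The continuation call in $\lceil\mathit{put}_j\rceil$ is the translated conclusion of (Put).

The only sends in $\mathcal X$ are $s'_j\lceil I_j\rceil$, and $s_j\langle\max(t',j),\lceil V\rceil\rangle$ for $t'\vdash\mathit{put}_j\langle V,K'\rangle$. Every request on $g_j$ or $g'_j$ comes from a judgement $t\vdash\mathit{get}_jK$, with $t<j$ in the case of $g'_j$. So each process in item 4 is a β-redex whose reduct is the translated conclusion of (Get) or (Init).

Hence $\mathcal R\subseteq\mathcal X$. The process $\mathit{fail}()$ occurs in $\mathcal X$ only under item 3, for a judgement $t\vdash\mathit{fail}()$. ∎
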